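\documentclass[10pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title[From High to Low Inertia]{From High to Low Inertia: Global Convergence with Exponential Accuracy for Particle Swarm Optimization with a Large Fixed Swarm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The convergence guarantees that particle swarm optimization (PSO) inherits from consensus-based optimization concern regularized models, and they degenerate when the regularization is removed. We prove a global guarantee for the discrete algorithm with exact personal and global bests, coupled drift and noise, absorbing walls, and an inertia that decreases linearly over $T$ iterations. It covers the customary parameters $c_1=c_2=2$ with inertia from $0.9$ to $0.4$. The objective may be nonconvex. It must be smooth, of finite type along coordinate lines (for instance analytic), and have a unique, nondegenerate global minimizer; the initial sublevel set must lie in the central third of the search box. Suppose the swarm size exceeds a non-explicit threshold, which depends only on the parameters, the dimension, the type, and the condition number at the minimizer. Then, from any initial swarm in general position and for large $T$, the output is within $e^{-cT}$ of the global minimizer with probability at least $1-e^{-cT}$. The mechanism is that the schedule carries a Lyapunov exponent through zero.
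\end{abstract}

\maketitle

\section{Introduction}

Many applications require the global minimizer $x^*$ of a cost function $J:\R^d\to\R$ that has numerous local minima and is available only through its values. Particle swarm optimization (PSO) \cite{KE} uses $N$ particles for this task. Each is accelerated, with random strengths, toward the best point it has visited and toward the best point visited by the swarm. In a widely used version, due to Shi and Eberhart \cite{SE98,SE99}, the acceleration coefficients are $c_1=c_2=2$ and the inertia $m$ is lowered linearly from $0.9$ to $0.4$ during the run. The usual explanation is that high inertia explores and low inertia refines.

Hoffmann, Kim and Teegavarapu \cite{HKT} asked whether the guarantees for consensus-based optimization (CBO) survive the coupling of drift and noise in PSO. They found admissible parameters for a regularized mean-field model started near $x^*$. They also showed that these parameters disappear as the selection of the best points becomes exact, or as $m\to1$, and they pointed to a global guarantee for the algorithm itself as the goal.

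We prove such a guarantee for PSO with decreasing inertia in a box (Theorem~\ref{thm:main}). Time is discrete, both selections are exact, and no noise is added. The swarm must be large, but its size is fixed. It does not depend on the accuracy, the failure probability, the number of local minima or the size of the global basin, and the swarm need not start near $x^*$. For smooth objectives of finite type with a unique nondegenerate minimizer, and walls sufficiently far away, the error and the failure probability are both exponentially small in the number of iterations.

The proof does not use variance decay. It is organized around the Lyapunov exponent $\Lambda(m)$ of one coordinate of a particle whose attractors are frozen, and rests on three observations.
\begin{enumerate}
\item At most one particle takes the lead in each step. Over $t$ steps, all but $t+1$ particles therefore move exactly like a single particle attracted to a path that is independent of it. This takes the place of a mean-field limit.
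\item While $\Lambda>0$, such a particle cannot settle. The swarm leaves slopes, saddles and local minima, and finds the global basin. The schedule thus produces its own well-prepared data.
\item When $\Lambda$ is slightly negative, improvements occur at a positive rate, but the waiting times between them are long. During a wait of length $\tau$, the logarithmic spread of a neglected coordinate recovers by about $\sqrt\tau$, and $\E\sqrt\tau$ diverges as $\Lambda\uparrow0$. This prevents premature convergence.
\end{enumerate}
The window needed in (3) is narrow and depends on the problem. A linear schedule spends a fixed fraction of the run in it without having to locate it.

Earlier work falls into three groups. The first studies a particle with frozen attractors, through eigenvalues or moments \cite{CK,JLY,Poli} or through $\Lambda$ \cite{HEJ,BRW}. Herrmann, Erskine and Joyce \cite{HEJ} observed numerically that PSO performs best near $\Lambda=0$, and proposed criticality as the reason. The second treats the full algorithm. Lehre and Witt \cite{LW} showed that swarms of one or two particles can stop on a slope. Schmitt and Wanka \cite{SW} obtained convergence to local optima in one dimension, and for a modified algorithm in higher dimensions. Ra\ss, Schmitt and Wanka \cite{RSW} identified the loss of spread in neglected coordinates as the obstacle; the idea of tracking a logarithmic potential for each coordinate comes from these two papers. The third group passes to continuous-time or mean-field models \cite{GP,HQR,HKT}, building on CBO \cite{PTTM,FKR}. Borghi, Huang and Kim \cite{BHK} reach any prescribed accuracy in discrete time for a memoryless model with a softmin and a noise floor, with parameters and swarm size that depend on the accuracy. Bianchi, Dragomir and Yesbay \cite{BDY} keep the exact selections and identify a small-step limit of a model without momentum. We know of no published global convergence rate for the algorithm considered here.

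In Section~\ref{sec2}, we state the model and the theorem. In Section~\ref{sec3}, we study $\Lambda$ and verify the hypotheses for the customary parameters. In Section~\ref{sec4}, we reduce the swarm to one particle. Sections~\ref{sec5} and~\ref{sec6} treat the two phases of the run and prove the theorem. Section~\ref{sec7} discusses the remaining gaps.

\section{Methods}\label{sec2}

\subsection{Model}
Fix $c_1,c_2>0$, $0<m_-<m_+<1$, a length $L>0$ and a number of iterations $T$. Put $m_n=m_+-(m_+-m_-)n/T$. Particle $i\in\{1,\dots,N\}$ has position $x_i^n$, velocity $v_i^n$ and personal best $y_i^n$, with $y_i^0=x_i^0$. The global best $\bar y^n$ is the personal best with the smallest value of $J$. One step computes
\begin{equation}\label{eq:pso}
\hat v_i=m_nv_i^n+c_1R^n_{1,i}(y_i^n-x_i^n)+c_2R^n_{2,i}(\bar y^n-x_i^n),\qquad \hat x_i=x_i^n+\hat v_i,
\end{equation}
where the $R$'s are diagonal matrices with independent entries, uniform on $[0,1]$. We set $(x_i^{n+1},v_i^{n+1})=(\hat x_i,\hat v_i)$, except that a coordinate leaving $[-3L,3L]$ is put on the wall and its velocity is set to zero. This is the usual absorbing rule \cite{Clerc}. Finally, $y_i^{n+1}=x_i^{n+1}$ if $J(x_i^{n+1})<J(y_i^n)$, which we call an \emph{update}. Otherwise $y_i^{n+1}=y_i^n$.

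Write $\varphi^1,\varphi^2$ for the random coefficients in one coordinate, uniform on $[0,c_1]$ and $[0,c_2]$, and put $\varphi=\varphi^1+\varphi^2$. With both attractors at $0$, the vector $(x,x-v)$ is multiplied in each step by
\[
A(\varphi)=\begin{pmatrix}1+m-\varphi&-m\\1&0\end{pmatrix}.
\]
For independent copies $\varphi_s$, let $P_n=A(\varphi_n)\cdots A(\varphi_1)$ and $\Lambda(m)=\lim_n\frac1n\E\log\|P_n\|$.

\subsection{Convergence Guarantee}
We assume the following of the objective, for some $r\ge2$, $\kappa\ge1$ and $J_0>0$.
\begin{enumerate}
\item[(A1)] $J\in C^{r+1}(\R^d)$, and $\cK:=\{J\le J_0\}\subset[-L,L]^d$.
\item[(A2)] For every $x\in\cK$ and every coordinate $k$, one of $\partial_kJ(x),\dots,\partial_k^rJ(x)$ is nonzero.
\item[(A3)] $J$ has a unique global minimizer $x^*$, with $J(x^*)=0$. The Hessian $\nabla^2J(x^*)$ is positive definite, with condition number at most $\kappa$.
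\end{enumerate}
Under (A1), $J$ is not constant on any line through $\cK$. So every analytic $J$ satisfies (A2) for some $r$, by compactness. Rastrigin functions of any amplitude and frequency satisfy it with $r=4$. The conditions on the parameters and initial data are:
\begin{enumerate}
\item[(H1)] $\Lambda(m_-)<0<\Lambda(m_+)$ and $c_2>2(1-m_-)$.
\item[(H2)] The points $x_i^0$ lie in $\cK$, have distinct values of $J$, and have distinct $k$th coordinates for each $k$. All velocity components satisfy $0<|v^0_{ik}|\le6L$.
\end{enumerate}

\begin{theorem}[Global Convergence with Exponential Accuracy]\label{thm:main}
Assume (H1). There is $N_0=N_0(d,r,\kappa,c_1,c_2,m_\pm)$ with the following property. For every $J$ satisfying (A1)--(A3) and every $N\ge N_0$ there is $c>0$ such that, for all initial data satisfying (H2) and all sufficiently large $T$,
\[
\P\big(|\bar y^T-x^*|\le e^{-cT}\big)\ge1-e^{-cT}.
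\]
Condition (H1) holds for $c_1=c_2=2$, $m_-=0.4$ and every $m_+\in[0.9,1)$.
\end{theorem}

\begin{remark}
Initial data drawn from a density on $(\cK\times[-6L,6L]^d)^N$ satisfy (H2) almost surely. For such data the probability above tends to $1$, even if the support is far from $x^*$.
\end{remark}

Rescaling space and $J$, we assume from now on that $L=1$ and that the smallest eigenvalue of $\nabla^2J(x^*)$ is $1$. Unless stated otherwise, constants $c,C$ depend only on $d,r,\kappa,c_1,c_2,m_\pm$.

\section{The Lyapunov Exponent under the PSO Coupling}\label{sec3}

For $\varphi$ near $1-m$, the matrices $A(\varphi)/\sqrt m\in SL_2(\R)$ are elliptic with varying angle, and $A(\varphi)A(\varphi')^{-1}$ is unipotent. They therefore generate a strongly irreducible and unbounded, hence proximal, semigroup. We use three standard consequences.
\begin{itemize}
\item Almost surely $\frac1n\log\|P_n\|\to\Lambda$, in either order of multiplication. The stationary law on the projective line has no atoms, and $\Lambda$ is the mean logarithmic expansion under it \cite{BL}.
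\item $\Lambda$ is continuous in $m$ \cite{FK}.
\item There is a continuous function $\psi$ of the direction such that $\log|P_nz|+\psi(P_nz)-n\Lambda$ is a martingale for every $z\ne0$ \cite{BQ}.
\end{itemize}
Let $G_n$ be the upper left entry of $P_n$, with $G_0=1$. It is the response of the position to an impulse given $n$ steps earlier. Part (ii) below is related to the persistence estimates of \cite{GLP}.

\begin{lemma}\label{lem:G}
\begin{enumerate}
\item[(i)] $\P(|G_n|\le u\|P_n\|)\le C\sqrt u$. This also holds with varying inertia, and with $\varphi^2$ in place of $\varphi$. In particular, for constant inertia $\frac1n\log|G_n|\to\Lambda$ almost surely.
\item[(ii)] If $\Lambda(m)\ge0$, there are $H,c>0$, depending on $m$, with $\P\big(\sum_{s<n}|G_s|^{-1}<H\big)\ge c/\sqrt n$ for all $n\ge1$.
\item[(iii)] If $\Lambda(m)=0$, then $\E\log^+|G_n|\ge c\sqrt n-C$, with constants depending on $m$.
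\end{enumerate}
\end{lemma}

\begin{proof}
For real $p,q$ we have $\P(|p\varphi+q|<u(|p|+|q|))\le Cu$. Write $G_n=(1+m-\varphi_n,-m)\,P\,(1+m-\varphi_1,1)^\top$, with $P$ the product of the inner factors. Applying the bound to $\varphi_n$ and then to $\varphi_1$ gives (i). If $\Lambda>0$, then $\sum_s|G_s|^{-1}<\infty$ almost surely, which gives (ii).

Let $\Lambda=0$, and let $M_n$ be the martingale above with $z=(1,0)$, shifted so that $M_0=0$. Its increments are bounded. If $n_0$ consecutive coefficients are close to $1-m$, with $n_0$ large, then $M$ drops by at least $1$. So its conditional variance over $n_0$ steps is bounded below. For $n\ge n_0$ we get $\E M_n^2\ge cn$ and $\E M_n^4\le Cn^2$, hence $\E M_n^+\ge c\sqrt n$. With (i), this gives (iii).

For (ii), take $\lambda$ large. Let $\sigma$ be the first multiple of $n_0$ at which $M\notin(-1,\lambda)$, and let $E=\{M_\sigma\ge\lambda\}$. Optional stopping gives $\P(E)\ge c/\lambda$, and $\P(E\mid\mathcal F_{s+1})\le(M_s+C)/\lambda$ for $s<\sigma$. The process $e^{-M/4}$ is bounded up to $\sigma$, and its conditional mean grows by a factor at least $1+c$ every $n_0$ steps. Hence $\E\sum_{s<\sigma}e^{-M_s/4}\le C$. Since $\E[|G_{s+1}|^{-1/2}\mid\mathcal F_s]\le Ce^{-M_s/2}$,
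\[
\E\Big[\mathbf 1_E\sum_{s<\sigma}|G_{s+1}|^{-1/2}\Big]\le\frac C\lambda\,\E\sum_{s<\sigma}(M_s+C)e^{-M_s/2}\le\frac C\lambda .
\]
The level $\lambda/2$ is reached before $\sigma$ with probability at most $C/\lambda$, so Doob's inequality gives $\P(E,\sigma\le\eps\lambda^2)\le C\eps/\lambda$. For small $\eps$ and large $H$ we conclude that $\sum_{s\le\eps\lambda^2}|G_s|^{-1/2}<\sqrt H$ with probability at least $c/\lambda$. This proves (ii).
\end{proof}

\begin{proposition}[The Customary Parameters]\label{prop:default}
If $c_1=c_2$ and $c_2>1-m$, then
\[
\Lambda(m)\ge\frac12\log m+\frac{2c_2^2}{3c_2^2+108m}.
\]
For $c_1=c_2=2$, we have $\Lambda(m)>0.02$ on $[0.9,1)$ and $\Lambda(0.4)<0$.
\end{proposition}

\begin{proof}
Let $a=(1+m-\varphi)/\sqrt m$. Ratios of successive positions, divided by $\sqrt m$, evolve by $z\mapsto a-1/z$. Let $z$ have the stationary law and put $Y=-1/z$, so that $z$ has the law of the independent sum $a+Y$. Then $z$ has a bounded density, $\log|z|$ is integrable, and $\Lambda_0:=\Lambda-\frac12\log m=\E\log|z|$.

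Let $\Phi$ and $F$ be the characteristic functions of $Y$ and $a$. For an independent copy $(z',Y')$ we have $Y-Y'=(z-z')/(zz')$. Therefore
\begin{equation}\label{eq:fourier}
2\Lambda_0=\E\log|z-z'|-\E\log|Y-Y'|=\int_0^\infty|\Phi|^2(1-|F|^2)\,\frac{du}u .
\end{equation}
The second equality follows from $\int_0^\infty(\cos qu-\cos pu)e^{-\eps u}\frac{du}u=\frac12\log\frac{p^2+\eps^2}{q^2+\eps^2}$ and monotone convergence. Identities of this kind are known for the one-dimensional Anderson model; see \cite{PF}.

The function $w(z)=(1-iz)^{-1}$ satisfies $w(z)+w(Y)=1$, and the polynomial $p(w)=3w^2-2w^3$ satisfies $p(w)+p(1-w)=1$. Moreover $p(w(z))=\int_0^\infty(3u-u^2)e^{-u}e^{izu}\,du$. Taking expectations gives
\[
1=\int_0^\infty(3u-u^2)e^{-u}\,\Phi\,(1+F)\,du .
\]
Here $|F|=s^{-2}\sin^2s\le(1+s^2/3)^{-1}$ with $s=c_2u/(2\sqrt m)$, so $\frac{1+|F|}{1-|F|}\le1+\frac{24m}{c_2^2u^2}$. By Cauchy--Schwarz and \eqref{eq:fourier},
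\[
1\le2\Lambda_0\int_0^\infty u^3(3-u)^2e^{-2u}\Big(1+\frac{24m}{c_2^2u^2}\Big)du=2\Lambda_0\Big(\frac34+\frac{27m}{c_2^2}\Big).
\]
This is the lower bound. For $c_2=2$ it increases on $[0.9,1)$, and at $0.9$ it exceeds $0.0732-0.0527$.

For $c_1=c_2=2$ and $m=0.4$, the entry $1+m-\varphi$ has mean $-3/5$ and second moment $77/75$. The positive definite form $q(z)=z_1^2+\frac{12}{35}z_1z_2+0.17z_2^2$ then satisfies $\E q(Az)\le q(z)-0.009|z|^2$. So $\E\|P_n\|^2$ decays exponentially, and $\Lambda(0.4)<0$.
\end{proof}

\section{From the Swarm to a Single Particle}\label{sec4}

\subsection{One-Step Estimates}
The particle holding the global best is the \emph{leader}, and the others are \emph{followers}. Primes denote values after one step. For a particle $(x,v,y)$ with attractor $g=\bar y$, put
\[
b_k=|y_k-x_k|+|g_k-x_k|,\qquad a_k=b_k+|v_k|\le14,\qquad S=\max_ka_k,\qquad\alpha=\min_ka_k.
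\]
Given the present state, the coordinates of $\hat x$ are independent. Each $\hat x_k$ ranges over an interval of length comparable to $b_k$, on which its density is concave. Hence, for all $z\in\R$ and $u>0$,
\begin{equation}\label{eq:anti}
\P(|\hat x_k-z|<ub_k)\le Cu,\qquad\P(|\hat v_k|<ua_k)\le Cu,\qquad|\hat v_k|\le Ca_k.
\end{equation}
The second bound follows from the first unless $b_k/a_k$ is small, and in that case $|\hat v_k|\ge ca_k$ surely.

By (A2) and Rolle's theorem, a level set of $J$ meets a coordinate line in finitely many points of $\cK$. By compactness, uniformly over coordinate lines $l$ and levels $u$,
\begin{equation}\label{eq:level}
\operatorname{length}\{z\in l\cap\cK:|J(z)-u|\le\eps\}\to0\qquad(\eps\to0).
\end{equation}
It follows from (H2), \eqref{eq:anti} and \eqref{eq:level} that almost surely the leader is always unique, all $a_k$ are positive, and followers have all $b_k$ positive.

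We measure bad luck in one step as follows. Let $\xi_i\ge1$ be the least number such that particle $i$ has $|\hat v_k|\ge e^{-\xi_i}a_k$ and $|\hat x_k-g_k'|\ge e^{-\xi_i}b_k$ for all $k$. Here $g'$ is the best new personal best of the \emph{other} particles. Let $\xi^*\ge\max_i\xi_i$ be the least number such that also $|\hat x_{jk}-z_k|\ge e^{-\xi^*}b_{jk}$ for all $k$, all $i\ne j$ and $z\in\{\hat x_i,y_i\}$. Given the present state,
\[
\P(\xi_i>u)\le Ce^{-u},\qquad\P(\xi^*>u)\le CN^2e^{-u}.
\]
We write $X\lesssim Y$ for $X\le e^{C\xi}Y$, where $\xi$ is $\xi_i$ or $\xi^*$ as in the next definition.

\begin{definition}
A quantity $\Psi$ attached to each particle is \emph{admissible} if for followers it is a function of $(x,v,y,g)$, and if its decrease in one step is bounded as follows. For a particle that remains a follower it is at most $C\xi_i$, for any new attractor with $J(g')\le J(g)$. For a particle that is the leader before or after the step it is at most $C\xi^*$.
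\end{definition}

A particle moves almost deterministically when $|v_k|\gg b_k$. To keep track of this, put
\[
\chi=\max_k\log\frac{a_k}{b_k}\quad\text{for a follower},\qquad
\chi=\max_k\max_{j\ne i}\log\frac{a_{ik}+a_{jk}}{b_{jk}}\quad\text{for the leader }i.
\]

\begin{lemma}\label{lem:adm}
The quantities $\log a_k$ and $-\chi$ are admissible.
\end{lemma}

\begin{proof}
A coordinate put on a wall has zero velocity and is at distance at least $2$ from $[-1,1]$, which makes the bounds below trivial for it. Otherwise $a_k'\ge|\hat v_k|\gtrsim a_k$. We now drop the index $k$.

A particle that remains a follower has $b'\ge|x'-g'|\gtrsim b$, so $a'/b'\le1+Ca/b'\lesssim a/b$. A particle that remains the leader has $a'\le Ca$, and the claim for it follows from the bounds for the followers. If a follower $j$ takes the lead, then $a_j'\le Ca_j$, and every $i\ne j$ satisfies
\[
b_i'\ge|x_i'-x_j'|\gtrsim b_i+b_j,\qquad|v_i'|\le|x_i'-x_j'|+|v_j'|+|x_j-x_i|\le b_i'+Ca_j+b_i.
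\]
So $(a_j'+a_i')/b_i'\lesssim a_j/b_j$. This bounds $\chi'$ for both the new and the old leader.
\end{proof}

\subsection{Test Particles}
A \emph{test particle} follows the rules of Section~\ref{sec2} with $\bar y$ replaced by a deterministic path $g(s)\in\cK$, along which $J$ is nonincreasing. Its inertia is deterministic and lies in $[m_-,m_+]$. Initially $y\in\cK$, $J(y)>J(g)$ and all $b_k>0$. We put
\[
\zeta=\min\{s:J(y(s))\le J(g(s))\},\qquad D_s=J(g(s-1))-J(g(s)).
\]
If $y$ is held fixed and walls are ignored, then $x_k(t)$ is an affine function of $x_k(s+1)$. The slope $G$ is the upper left entry of the product of the $t-s-1$ matrices in between. By \eqref{eq:anti}, conditionally on the past at time $s$ and on all coefficients used after time $s+1$,
\begin{equation}\label{eq:spread}
\P\big(|x_k(t)-z|<u\,|G|\,b_k(s)\big)\le Cu .
\end{equation}
The same holds for a particle that updates at every step, with $\varphi^2$ in place of $\varphi$ in the matrices.

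\begin{lemma}\label{lem:chi}
For $t\ge2$, with probability at least $1-C/t$,
\[
\chi(t)\le\big(\chi(0)-\tfrac t2\log\tfrac1{m_+}\big)^++C\log t .
\]
\end{lemma}

\begin{proof}
Fix a coordinate, and let $\pi_s$ be the product of the inertias between times $s$ and $t$. A $2\times2$ matrix has norm at least the square root of its determinant. By Lemma~\ref{lem:G}(i), \eqref{eq:spread} and a union bound, the following two statements hold for all $s<t$ with probability $1-C/t$. First, $b(s+1)\ge t^{-C}b(s)$. Second, the continuation from time $s$ that updates at every step and ignores walls ends with $b(t)\ge t^{-C}\sqrt{\pi_s}\,b(s)$.

Let $n\le t$ be the last time reached by a step without update, with $n=0$ if there is none. After $n$ the particle lies in $\cK$, so it agrees with these continuations for $s\ge n$. Hence
\[
|v(t)|\le\pi_n|v(n)|+C\sum_{n\le s<t}\pi_sb(s)\le t^Cb(t)\Big(1+\sqrt{\pi_n}\,\frac{|v(n)|}{b(n)}\Big).
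\]
If $n=0$, this is the claim. If $n>0$, then $|v(n)|\le b(n)+b(n-1)\le t^Cb(n)$.
\end{proof}

\begin{lemma}[Free Flight]\label{lem:free}
Consider a sequence of test particles with $y$ held fixed, whose inertia tends to a constant $m$. Let $\bar a\ge a_k(0)$. The following hold with probability tending to $1$, uniformly in the data, when we first pass to the limit along the sequence and then let $t\to\infty$.
\begin{enumerate}
\item[(a)] $a_k(t)\ge e^{-o(t)}\min\{1,e^{\Lambda t}a_k(0)\}$.
\item[(b)] If $\Lambda\ge0$ and $|y_k-g_k(s)|\le\bar a$, then $a_k(t)\le e^{o(t)}\min\{1,e^{\Lambda t}\bar a\}$.
\item[(c)] If $\Lambda<0$ and $|y_k-g_k(s)|/\bar a\to0$ for each $s$, then $a_k(t)\le e^{\Lambda t+o(t)}\bar a$.
\end{enumerate}
Without walls the same holds with the minima against $1$ omitted.
\end{lemma}

\begin{proof}
By the law of large numbers in reversed order and Lemma~\ref{lem:G}(i), we may assume that for all $s\le t$ the product between times $s$ and $t$ has norm and upper left entry of size $e^{\Lambda(t-s)+o(t)}$.

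(a) Apply \eqref{eq:spread} with $u=t^{-2}$ and $z=g_k(t)$ for all $s$ at once. Use it at the last wall contact, where $b_k\ge2$. If there is no contact, use it at $s=0$ or $s=1$, noting that $b_k(0)+b_k(1)\ge|v_k(1)|\gtrsim a_k(0)$.

(b) Until the first contact, $x_k-y_k$ solves the linear recursion with forcing at most $C\bar a$. This bounds the amplitude at a time $s\le t$ by $e^{\Lambda t+o(t)}\bar a$; the bound holds for all such $s$ at once, by splitting the products into long blocks and applying the law of large numbers. If there is a contact, this bound is at least a constant, while $a_k\le14$ always.

(c) The forcing is negligible, and there are no contacts if $\bar a\to0$. Otherwise it suffices to show that the time of the last contact is tight. Since $\|P_n\|\to0$ almost surely, the finite gaps between contacts are tight. After each contact, Lemma~\ref{lem:steer}(c) below makes $a_k$ as small as we like with a fixed positive probability. Since $\sup_n\|P_n\|<\infty$, each contact is therefore the last with probability bounded below.
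\end{proof}

We also need some events of positive probability. A \emph{control} is a choice of the coefficients with $\varphi^1=0$ after the first step. Under a control the personal best plays no further role, so the coordinates can be steered separately. Coefficients within $\eps$ of a control change a wall-free trajectory by at most $C_t\eps\,(a_k(0)+\max_{s\le t}|g_k(s)-x_k(0)|)$, whichever updates occur. In particular, points reached by controls lie in the support of the law of $x(t)$.

\begin{lemma}[Steering]\label{lem:steer}
\begin{enumerate}
\item[(a)] There is $\mu\in(0,1)$ such that, with constant inertia and no walls, the values of $x_k(t)$ reached by controls form an interval of length at least $c\,b_k(0)e^{3\mu t}$. If $g_k(s)=O(e^{\mu s})$, this interval contains $[-e^{2\mu t},e^{2\mu t}]$ for all large $t$.
\item[(b)] For each $\beta>0$ there is $t=t(\beta)$ such that a test particle with $\min_kb_k(0)\ge\beta$ has $|x(t)-z|<\eps$ with probability at least $\pi(\beta,\eps)>0$, for all $z\in[-1,1]^d$ and $\eps>0$.
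\item[(c)] For each $\eps>0$ there are $t$ and $\pi>0$ such that any particle, with probability at least $\pi$, has $|v(t)|<\eps$ and $|x(t)-g(s)|<\eps$ for some $s\le t$. Without walls and with constant $g$, this holds with $\eps S(0)$ in place of $\eps$.
\end{enumerate}
In (b) and (c) the inertia is assumed to vary sufficiently slowly.
\end{lemma}

\begin{proof}
Fix a coordinate and let $u=x+\frac m{1-m}v$. With $\varphi^1=0$, a step reads
\[
u'=u+\frac{\varphi^2}{1-m}(g-x),\qquad x'=mx+(1-m)u'.
\]
Thus a particle that \emph{coasts}, meaning $\varphi^1=\varphi^2=0$, comes to rest at $u$.

(a) Take $\varphi^2=c_2$ at the positive multiples of $n$, and coast in between. As $n\to\infty$, the linear part of the period map on $(x,u)$ tends to a matrix with eigenvalues $0$ and $1-c_2/(1-m)<-1$. The second has eigenvector $(1,1)$. Fix $n$ large, and then $\mu$, so that for all $m$ there is an eigenvalue below $-e^{3\mu n}$ with eigenvector near $(1,1)$.

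Varying the first step moves the state at time $n$ by at least $cb(0)$, in a direction near $(1,1)$. This gives the length; for general $t$ we coast through the last incomplete period. The reachable set is an interval by connectedness. If $g(s)=O(e^{\mu s})$, then for some first step the trajectory is asymptotic to a nonzero multiple of the expanding solution, which alternates in sign. Starting the final coast after an even or an odd number of periods gives both signs.

(b) By (a), some control drives the wall-free trajectory out of $[-4,4]$ within a time depending on $\beta$. Follow it until the wall is hit, and wait there until all coordinates have arrived. From rest at $-3$, one step with coefficient $\varphi^2$ and $n-1$ coasting steps lead to $-3+\varphi^2(g+3)(1+m+\dots+m^{n-1})$. By (H1) this covers $[-1,1]$ for a fixed $n$. The other wall is symmetric. Each step is close enough to the prescribed one with conditional probability bounded below.

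(c) Coast until $v$ is small, take one step with $\varphi^2=1-m$, and coast again. That step puts $u$ close to the current attractor.
\end{proof}

\subsection{Averaging over the Swarm}
Fix an admissible $\Psi$, a compact set $I$ of inertias, a number $K\ge1$, and a rule that calls certain steps \emph{successes}, depending on $y$ and $y'$. Consider test particles whose inertia lies in $I$ and changes by at most $1/K$ per step. They may also be restricted to have $y$ in a fixed sublevel set. Put
\[
\Delta_s=\min\{K,\Psi(s+1)-\Psi(s)\}\,\mathbf 1_{s+1<\zeta}+K\,\mathbf 1_{\text{step }s\to s+1\text{ is a success}} .
\]

\begin{definition}
$\Psi$ has \emph{rate} $\gamma\in[-1,1]$ on $I$, with \emph{horizon} $n_*$, if each such test particle either has $\P(\zeta\le n_*)\ge1/n_*$ or has a \emph{good} stopping time. This means a stopping time $1\le\tau\le n_*$ with $\E\sum_{s<\tau\wedge\zeta}(\Delta_s-\gamma)\ge0$.
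\end{definition}

\begin{proposition}\label{prop:avg}
Suppose $\Psi$ has rate $\gamma$ with horizon $n_*$, and let $\gamma'<\gamma$. There is $N_0$, independent of $J$ and $K$, such that the following holds for $N\ge N_0$ and $T\ge K$. Consider $n$ consecutive steps of the swarm with inertia in $I$, starting with all personal bests in the chosen sublevel set. Then
\[
\overline\Psi(\mathrm{end})-\overline\Psi(\mathrm{start})+K\cdot\overline{\#\mathrm{successes}}\ge\gamma'n
\]
except with probability $C'e^{-c'n}$. Bars denote averages over the particles, and $c',C'$ may depend on $N$ and $K$.
\end{proposition}

\begin{proof}
\emph{Step 1: One particle.} We claim that $V_t:=\E\sum_{s<t\wedge\zeta}(\Delta_s-\gamma)\ge-C_0n_*^2$ for all test particles, where $C_0$ bounds the mean loss in one step. This is clear for $t\le n_*$, and we continue by induction. If there is a good $\tau$, apply the induction hypothesis at time $\tau$. Otherwise apply it at time $n_*$, which gives $V_t\ge-C_0n_*-(1-1/n_*)C_0n_*^2=-C_0n_*^2$.

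\emph{Step 2: One window.} Condition on the swarm at the start of a window of $t$ steps. For a follower $i$, run the swarm without $i$, using the same random coefficients, and let $g(s)$ be its global best. This path is independent of the coefficients of $i$. Given the path, $i$ is a test particle up to the time $\zeta_i$, at which it becomes the leader of the true swarm.

At most $t+1$ particles lead during the window. Their later steps as followers cost at most $Ct(t+1)$ in expectation. In each step at most two particles lead before or after it, and these cost at most $C\,\E\xi^*\le C\log N$. So the sum $X$ of all truncated increments and rewards in the window satisfies
\[
\E X\ge\gamma Nt-C_0n_*^2N-Ct(t+1)-Ct\log N .
\]
Choosing first $t$ and then $N_0$ large gives $\E X\ge\frac12(\gamma+\gamma')Nt$.

\emph{Step 3: Many windows.} We have $X\le2KNt$, and $X^-$ has a uniformly bounded conditional exponential moment. The Chernoff bound for adapted sums gives the claim.
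\end{proof}

\subsection{Passage to a Limit Particle}\label{sec:limit}
Our two potentials have the form
\begin{equation}\label{eq:form}
\Psi=\Psi^\circ+\delta\sum_k\log a_k-B'\chi,\qquad0<\delta\le1,
\end{equation}
with $\Psi^\circ$ admissible. We fix $B'$ so that $\frac{B'}2\log\frac1{m_+}$ exceeds by $2$ a bound on the mean one-step loss of the other terms.

We establish rates by contradiction. If no horizon works for all objectives, there is a sequence of objectives and test particles, indexed by $j$, with $\P(\zeta\le j)<1/j$ and no good $\tau\le j$. The auxiliary constants may be chosen freely after the $j$th objective, and we always take $K\ge j$. We suppress $j$ and pass to subsequences without comment, so the inertia tends to a constant $m$. Quantities without a time argument refer to time $0$.

The losses over $t$ steps are at most $C\sum_s\xi(s)$, which is $O(t)$ in $L^2$. By Fatou's lemma we may therefore ignore $\zeta$ and the truncation, and compute with the limit of $\Psi(\tau)-\Psi(0)$. Events whose probability vanishes as $j\to\infty$ and then $t\to\infty$ cost only $o(t)$. So we have a contradiction if $\Psi$ gains at an asymptotic speed larger than $\gamma$ along some sequence $t\to\infty$. We also have one if the expected gain or reward over a fixed time tends to infinity. Three reductions apply to both potentials.

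\emph{(R1) $\chi$ is bounded.} Otherwise Lemma~\ref{lem:chi} and the choice of $B'$ give speed $2$. The same lemma now shows that $\E\chi(t)=o(t)$.

\emph{(R2) Each $(g_k(s)-y_k)/a_k$ converges.} Otherwise, at the first $s$ where it diverges, $a_k(s)/a_k(s-1)\to\infty$. The middle term of \eqref{eq:form} then has an unbounded gain.

\emph{(R3) The limit particle.} Suppose that $S\to0$, and that for some normalization $w>0$ the functions
\begin{equation}\label{eq:rescale}
z\mapsto w^{-1}\big(J(y_1+a_1z_1,\dots,y_d+a_dz_d)-J(y)\big)
\end{equation}
converge locally uniformly to a nonconstant polynomial $f$. The rule \eqref{eq:pso} commutes with this change of coordinates. The rescaled particle therefore converges almost surely, over any finite time, to a wall-free particle with objective $f$ and constant inertia. Indeed, its $b_k$ are positive by (R1), so ties have probability zero. We keep the same letters for the limit. Since $\P(\zeta\le t)\to0$,
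\begin{equation}\label{eq:unbeat}
f(g(t))\le0,\qquad f(g(t))\le f(z)\quad\text{for all $z$ in the support of $x(t)$}.
\end{equation}

\section{Positive Exponent: Finding the Global Basin}\label{sec5}

Fix $\rho>0$. In this section a step is a success if $J(y')\le J(y)-1/K$ or $J(y)\le\rho$. Put
\[
\Omega=\sum_{1\le|\beta|\le r}|\partial^\beta J(y)|\,a^\beta,\qquad
\Psi=B\log\min\{\Omega,\Omega_*\}+\sum_k\log a_k-B'\chi .
\]
By (A2), $c_JS^r\le\Omega\le C_JS$, where the subscript marks dependence on $J$.

The first term of $\Psi$ is admissible when $\Omega_*$ is small, with a constant independent of $J$. To see this, note that $|y_k'-y_k|\le Ca_k$. Taylor's formula at $y'$ gives $\Omega\le C\sum_\beta|\partial^\beta J(y')|a^\beta+C_JS^{r+1}$. For $S$ below some $s_J$ the last term is at most $\Omega/2$, so $\Omega\lesssim\Omega'$. For $S\ge s_J$ we have $\Omega'\gtrsim c_Js_J^r\ge\Omega_*$.

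\begin{proposition}\label{prop:explore}
Let $\Lambda>0$ on the compact set $I$, and let $\gamma=\min\{\mu,\frac14\min_I\Lambda\}$. There are $B$ and $n_*$ such that for every $J$ satisfying (A1)--(A3) and every $\rho>0$, one can choose $\Omega_*$ and $K$ so that $\Psi$ has rate $\gamma$ on $I$ with horizon $n_*$.
\end{proposition}

\begin{proof}
Choose $B$ so that $B\gamma$ exceeds by $2$ the mean one-step loss of $\sum_k\log a_k$, and argue as in Section~\ref{sec:limit}. We may assume $J(y)>\rho$, since otherwise $\tau=1$ is good.

For the $j$th objective, choose $\Omega_*$ so small that $\Omega\le\Omega_*$ implies $S\le1/j$ and $\|J\|_{C^{r+1}([-3,3]^d)}S^{r+1}\le\Omega/j$. Let $\pi_j\in(0,1/j)$ be a lower bound for the probabilities, in Lemma~\ref{lem:steer}(b), of entering $\{J<\rho\}$, for $\beta=1,\frac12,\dots,\frac1j$. Then choose $K\ge j/\pi_j$ so large that these bounds apply and the following holds. If $\Omega\ge\Omega_*/j$ and $\chi\le j$, the probability of an update that is not a success within $j$ steps is at most $\pi_j/2$. This is possible by \eqref{eq:anti} and \eqref{eq:level}, because some $b_k$ is bounded below in terms of $J$ and $j$.

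\emph{Case (i): $\Omega/\Omega_*$ is bounded below.} Suppose that for some fixed $t$ an update occurs within $t$ steps with probability at least $\pi_j$. The first update comes no later than $\zeta$, so the expected reward is at least $K\pi_j/2\to\infty$, a contradiction. Hence updates have vanishing probability, and Lemma~\ref{lem:steer}(b) forces $\min_kb_k\to0$. By (R1), $\alpha\to0$. By Lemma~\ref{lem:free}(a), one of the $\log a_k$ gains $\Lambda t-o(t)$, while the others and $\log\Omega$ lose $o(t)$. The speed is at least $\Lambda>\gamma$.

\emph{Case (ii): $\Omega/\Omega_*\to0$.} Then (R3) applies with $w=\Omega$, with convergence in $C^r$ to a polynomial $f$ of degree at most $r$. The cap $\Omega_*$ disappears in the limit. For the limit particle,
\[
D_t\le\big[f(y(t-1))-f(y(t))\big]+\big[f(y(t))-f(g(t))\big]\le C\Omega(t-1)+C\Omega(t)\lesssim\Omega(t).
\]
If $D_t\ge e^{\gamma t}$ for infinitely many $t$, the choice of $B$ gives speed $2$. So we may assume $f(g(t))\ge-C_fe^{\gamma t}$ for all $t$, where $C_f$ denotes constants depending on the limit.

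By Lemma~\ref{lem:steer}(a), for large $n$ there is a positive probability that $b_k(n)\ge e^{2\gamma n}$ for all $k$. On this event, continue with $y$ held fixed. Since $\sum_se^{2\gamma s}/|G_s|<\infty$ almost surely, \eqref{eq:spread} gives $H$, independent of $n$, such that with conditional probability at least $3/4$,
\begin{equation}\label{eq:grow}
b_k(s)\ge e^{2\gamma s}/H\qquad\text{for all $k$ and all }s\ge n.
\end{equation}
The Remez inequality \cite{BG} states that $|f|\le u$ on at most a fraction $4d\,(u/\sup|f|)^{1/r}$ of any box. On a box with sides at least $b\ge1$ we have $\sup|f|\ge b/C_f$, because the coefficients of top degree are invariant under translation. So while \eqref{eq:grow} holds, the event $|f(x(s))|\le C_fe^{\gamma s}$ has conditional probability at most $C_fe^{-\gamma s/r}$. By \eqref{eq:unbeat}, an update at time $s$ requires this event. For large $n$ we conclude that, with some probability $p>0$, \eqref{eq:grow} holds and no update occurs after time $n$.

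Let $\sigma\ge n$ be the first time at which one of these conditions fails, and let $\tau=\sigma\wedge t$. On $\{\sigma=\infty\}$, both $\Omega(t)$ and all $a_k(t)$ are at least $e^{2\gamma t}/C_f$. On $\{\sigma<\infty\}$, the expected loss and the expected duration are at most $C\sum_{s<t}\P(s<\sigma<\infty)^{1/2}=o(t)$. Thus $\E[\Psi(\tau)-\Psi(0)-\gamma\tau]\ge p\gamma t-o(t)$, and $\tau$ is good for large $t$.
\end{proof}

\section{Crossing the Critical Inertia: Exponential Accuracy}\label{sec6}

\subsection{The Potential}
Let $\rho\le1$ be so small that $\cB=\{J\le\rho\}$ lies in a ball on which $\frac12\le\nabla^2J\le2\kappa$. In this section all personal bests lie in $\cB$, and a step is a success if $J(y')\le(1-1/K)J(y)$. Put
\[
\ell=\sum_k|\partial_kJ(y)|\,a_k,\qquad\omega=\ell+S^2,\qquad\Gamma=J(y)-J(g),\qquad\Theta=\Gamma+\ell^2/\omega .
\]
Strong convexity gives
\begin{equation}\label{eq:convex}
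\Gamma+\tfrac14|y-g|^2\le\nabla J(y)\cdot(y-g)\le\ell,\qquad\ell\ge\alpha\sqrt{J(y)}.
\end{equation}
Let $h=\max\{4\chi,\log(\omega/\Theta)\}$ for a follower, and $h=4\chi$ for the leader. A large ratio $\omega/\Theta$ means that the particle oscillates too widely to improve. For $\theta\in\{0,1\}$, and with new constants $B,B'$, put
\[
\Psi_\theta=\log\alpha-(\tfrac12+\theta)h+B(\log\omega-h)+\delta\sum_k\log a_k-B'\chi .
\]
We enlarge $\xi_i$ so that also $|\partial_kJ(\hat x)|\ge e^{-\xi_i}b_k$ whenever $\hat x\in\cB$. The tail bounds persist, because $\partial_k^2J\ge\frac12$ on the ball.

\begin{lemma}\label{lem:h}
The quantities $\log\omega$ and $-h$ are admissible. A particle that updates and remains a follower has $h'\le4\chi+C\xi_i$.
\end{lemma}

\begin{proof}
Since $|\nabla J(y')-\nabla J(y)|\le CS$, we have $\omega\le\sum_k|\partial_kJ(y')|a_k+CS^2\lesssim\omega'$. By Lemma~\ref{lem:adm}, it remains to bound $\omega'/\Theta'$ for a particle that is a follower after the step. We have $S'\le C(S+|y'-g'|)$, so \eqref{eq:convex} gives
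\[
\omega'\le C(\ell'+S^2),\qquad\omega'/\Theta'\le(\omega'/\ell')^2\le C(1+S^2/\ell')^2 .
\]
Choose $k$ with $a_k=S$. If the particle was the leader and is overtaken by $j$, then $\ell'\ge\frac14|y'-x_j'|^2\gtrsim b_{jk}^2\ge S^2e^{-2\chi}$. If it was a follower and updates, then $\ell'\ge|\partial_kJ(x')|a_k'\gtrsim b_ka_k\ge S^2e^{-\chi}$. In both cases $\omega'/\Theta'\lesssim e^{4\chi}$.

Finally, suppose it was a follower and does not update. If $S^2\le\ell'$, then $\omega'/\Theta'\le C$. Otherwise $\omega'\le C\omega$. Together with $\Gamma'\ge\Gamma$ and $\ell'\gtrsim\ell$, this gives $\omega'/\Theta'\lesssim\omega/\Theta$.
\end{proof}

We fix $B$ so that $B\mu/2$ exceeds by $2$ the mean one-step loss of $\log\alpha-(\frac12+\theta)h+\delta\sum_k\log a_k$, for all $\theta,\delta\le1$.

\subsection{Recovery of Neglected Coordinates}
The main difficulty arises when some coordinates decide all updates while the others, still far from optimal, lose their spread. We isolate this situation.

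Let $\cA$ be a nonempty proper subset of the coordinates. Let $Q$ be a quadratic form on $\R^\cA$ whose Hessian has eigenvalues in $[1,\kappa]$. Consider a wall-free particle with constant inertia $m$, objective $Q(z_\cA)$, all $b_k(0)>0$ and $y_\cA(0)\ne0$. Its attractor is deterministic, with $g_\cA(s)=0$ for $s\ge s_1$. In this subsection $S$ and $|y|$ refer to the coordinates in $\cA$ only. Put $\alpha^\circ=\min_{k\notin\cA}a_k$ and
\[
X=\log\alpha^\circ+B\log Q(y)-(1+2\theta)\log(S/|y|).
\]

\begin{lemma}\label{lem:recover}
If $\Lambda(m)\ge0$ and $\theta=0$, then $\liminf_t\E X(t)/t\ge0$. Moreover, there is $\eps_0>0$ such that if $-\eps_0\le\Lambda(m)<0$, then $\liminf_t\E X(t)/t\ge\nu>0$ for both values of $\theta$. Here $\eps_0$ and $\nu$ do not depend on $Q$, the path $g$ or the initial state, and $\nu$ is locally uniform in $m$.
\end{lemma}

\begin{proof}
Let $T_1<T_2<\cdots$ be the update times after $s_1$, let $\tau_i=T_{i+1}-T_i$, and let $U_t$ count the $T_i\le t$. Terms $O(1)$ may depend on everything except $t$. By \eqref{eq:anti}, $|y(s_1)|$ has negative moments of order $\frac12$, and the first $s_1$ steps contribute $O(1)$. After $s_1$ we have $S'\le CS$ and $|y|\le CS$. For a coordinate $k\in\cA$ with $a_k=S$, the argument for \eqref{eq:anti} gives
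\begin{equation}\label{eq:small}
\P(|x_k'|<uS)\le Cu .
\end{equation}

\emph{Step 1: Each update costs a bounded amount.} Let $\mathcal C$ be a cube centered at $0$, of side $c|y|$, inside $\{Q<Q(y)\}$. The coordinate $k\in\cA$ with the largest $|y_k|$ has $b_k\ge c|y|$. Its next value thus has a concave density on an interval of length at least $c|y|$. On the middle half of the $k$th side of $\mathcal C$, such a density is at most $C/|y|$ times the mass of the whole side. By independence of the coordinates, for $u\le1$,
\[
\P(x_\cA'\in u\,\mathcal C)\le Cu\,\P(x_\cA'\in\mathcal C)\le Cu\,\P(\text{update}).
\]
Integrating against $du/u$ and summing over the steps gives
\begin{equation}\label{eq:cost}
\E\log Q(y(t))\ge-C\,\E U_t-O(1).
\end{equation}

\emph{Step 2: The gaps are long.} Suppose the bound in Lemma~\ref{lem:G}(ii) holds for $n\le n_1$. Let $M$ be a large multiple of $H$. From any state, \eqref{eq:small} and Lemma~\ref{lem:steer}(a) bring some $k\in\cA$ to $|x_k|\ge M|y|$ after a fixed number $n_0$ of steps, with probability bounded below. A further update requires $|x_k|\le C|y|$. By \eqref{eq:spread}, its conditional probability within $n$ more steps is at most $CM^{-1}\sum_{s<n}|G_s|^{-1}$. So these $n$ steps contain no update with probability at least $c/\sqrt n$.

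Apply this at time $T_i$. The length $\tau$ of the gap containing $T_i+n_0$ then satisfies $\E[\sqrt{\tau\wedge n_1}\mid\mathcal F_{T_i}]\ge c\log n_1$. Each gap arises from at most $n_0+1$ indices $i$. Therefore
\begin{equation}\label{eq:gaps}
\Sigma_t:=\sum_{T_i\le t}\sqrt{\tau_i\wedge n_1}\qquad\text{satisfies}\qquad\E\Sigma_t\ge c\log n_1\;\E U_t-O(1),
\end{equation}
with $c$ independent of $n_1$.

\emph{Step 3: The case $\Lambda\ge0$.} Here $n_1$ is arbitrary and $\Sigma_t\le t+n_1$, so $\E U_t=o(t)$. By \eqref{eq:cost}, the terms of $X$ involving $y$ lose $o(t)$. Divide time into blocks of length $n$. In a block without update, $\log\alpha^\circ-\log S$ loses $o(n)$ in mean, by Lemma~\ref{lem:free}(a),(b). The other blocks form a vanishing fraction, and their losses are $O(n)$ in $L^2$. Letting $t\to\infty$ and then $n\to\infty$ proves the first claim.

\emph{Step 4: Neglected coordinates gain in long gaps.} Suppose the bound in Lemma~\ref{lem:G}(iii) also holds for $n\le n_1$. Condition on the coordinates in $\cA$. This fixes the update times and leaves the other coefficients independent. For $k\notin\cA$ and $0<q\le\frac12$, let $\mathcal N(s)=\sup_z\E|x_k(s)-z|^{-q}$. By \eqref{eq:anti},
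\[
\mathcal N(s)\le C^q\,\E\,b_k(s-1)^{-q}\le C^q\mathcal N(s-1).
\]
Let $T_i+2\le s\le T_{i+1}$ and $n=(s-T_i)\wedge n_1$. Throughout this gap, $y_k=x_k(T_i)$ and $b_k\ge|y_k-g_k|$. Let $G$ be the slope of $x_k(s-1)$ with respect to $x_k(s-n+1)$. It has the law of $G_{n-2}$ and is independent of $y_k$. On $\{|G|\ge1\}$, bound $b_k(s-1)$ below by \eqref{eq:spread} and $b_k(s-n)\ge|y_k-g_k(s-n)|$. On $\{|G|<1\}$, use $b_k(s-1)\ge|y_k-g_k(s-1)|$. This gives
\[
\mathcal N(s)\le C^q\,\E\big[e^{-q\log^+|G_{n-2}|}\big]\,\mathcal N(T_i)\le e^{q(C-c\sqrt n)}\,\mathcal N(T_i),
\]
provided $q$ is small in terms of $n_1$. Multiply these bounds over the gaps. Jensen's inequality, applied to $\sum_{k\notin\cA}a_k(t)^{-q}$, then yields
\begin{equation}\label{eq:gain}
\E\log\alpha^\circ(t)\ge c\,\E\Sigma_t-C\,\E U_t-C\,\E(T_1\wedge t)-O(1),
\end{equation}
with $c,C$ independent of $n_1$.

\emph{Step 5: Updates have positive frequency when $\Lambda<0$.} For a large $n$ and a small $p\le\frac12$, the moment $\E\|P_n\|^p$ is as small as we wish. Let $Y=(S/|y|)^p$. If there is no update in the next $n$ steps, each coordinate in $\cA$ solves the linear recursion with forcing at most $C|y|$. At an update, $Y$ has bounded conditional mean by \eqref{eq:small}, and after the last update it grows by at most $C^n$. Thus $\E[Y(s+n)\mid\mathcal F_s]\le\frac12Y(s)+C_m$, with $C_m$ locally uniform in $m$.

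So $\E\log(S(t)/|y(t)|)=O(1)$. Moreover, for a locally uniform constant $C_m'$, the event $Y\le C_m'$ occurs infinitely often and has probability at least $\frac12$ at all large times. From such a state, Lemma~\ref{lem:steer}(c) produces an update within a bounded time, with probability bounded below. Hence $T_1<\infty$ almost surely, and $\liminf\E U_t/t\ge\nu>0$.

\emph{Step 6: Choice of $\eps_0$.} Let $m_c$ be a zero of $\Lambda$. For every $n_1$, the bounds (ii) and (iii) of Lemma~\ref{lem:G} persist for $n\le n_1$ and $m$ near $m_c$, with constants worsened by a fixed factor. If also $\Lambda(m)<0$, then \eqref{eq:cost}--\eqref{eq:gain} and Step 5 give
\[
\E X(t)\ge(c\log n_1-C-CB)\,\E U_t-o(t).
\]
Choose $n_1$ so that the bracket is at least $1$. The resulting neighborhoods of the zeros cover $\{|\Lambda|\le\eps_0\}$ for some $\eps_0>0$, by continuity and compactness.
\end{proof}

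\subsection{Rates for the Potential}

\begin{proposition}\label{prop:exploit}
\begin{enumerate}
\item[(a)] For every $\eta\in(0,1)$ and all small $\delta$, the potential $\Psi_0$ has rate $-\eta$ on $\{m\in[m_-,m_+]:\Lambda(m)\ge-\eps_0\}$.
\item[(b)] For every compact $I\subset\{-\eps_0\le\Lambda<0\}$ there is $\gamma_*>0$ such that, for all small $\delta$, the potential $\Psi_1$ has rate $\gamma_*$ on $I$.
\end{enumerate}
Both statements hold for $\rho$ small and $K$ large, depending on $J$. The number $\gamma_*$, the range of $\delta$ and the horizons do not depend on $J$.
\end{proposition}

\begin{proof}
Decreasing $\rho$ or increasing $K$ only helps. We argue as in Section~\ref{sec:limit}. Choose $\rho\le j^{-4}$ so that $\nabla^2J$ varies by at most $1/j$ within distance $j\sqrt\rho$ of $x^*$. The term with $\delta$ loses at speed at most $C\delta$. It therefore suffices to show that the other terms gain at speed at least $0$ in (a), and at least $\inf_I\min\{1,\nu,2|\Lambda|\}$ in (b).

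\emph{Case (i): $\ell/\omega\to0$.} By (R2), at each fixed time the coordinates of $x$ and $g$ are within $O(a_k)$ of $y_k$. As in \eqref{eq:convex}, any such point that is better than $y$ lies within $o(S)$ of $y$. Hence $|y-g(s)|=o(S)$, and by (R1) and \eqref{eq:anti} an update has vanishing probability.

At fixed times we thus have $\omega(t)\sim S(t)^2$ and $h(t)=\log(\omega(t)/\Theta(t))$. Let $u=\min_ka_k(t)/a_k$. Lemma~\ref{lem:free} gives $S(t)/S\le e^{o(t)}u$. Since $\Gamma(t)\ge\Gamma$ and $\ell(t)\ge u\ell$, we get $\Theta(t)\ge e^{-o(t)}\Theta$. So both $\log\omega-h$ and $\log\alpha-h/2$ lose only $o(t)$, as required in (a). In (b), Lemma~\ref{lem:free}(c) shows that the additional term $-h$ gains $2|\Lambda|t-o(t)$.

\smallskip
In the remaining cases $\ell/\omega$ is bounded below. Then $S=O(|\nabla J(y)|)=O(\sqrt\rho)$, and (R3) applies with $w=\omega$ and convergence in $C^2$. Let $\cA=\{k:a_k^2/\omega\not\to0\}$. The limit $f$ is the sum of a nonzero linear form $l\cdot z$ and a positive definite quadratic form in $z_\cA$.

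\emph{Case (ii): $l_k\ne0$ for some $k\notin\cA$.} Call these coordinates sloping, and orient them so that $l_k>0$. We claim that $D_t\ge e^{\mu t/2}$ for infinitely many $t$.

Suppose first that $g_k(s)=O(e^{\mu s})$ for all sloping $k$. Steer one such coordinate to $-e^{2\mu t}$ by Lemma~\ref{lem:steer}(a), and let all other coordinates coast, so that they stay bounded. In the opposite case, $f(g(s))\le0$ implies that some sloping $k$ has $g_k(s)\le-e^{\mu s}$ infinitely often. Coast until such an $s$, and then take one step with $\varphi^2=c_2$ in coordinate $k$ only. In both cases \eqref{eq:unbeat} shows that $-f(g(t))$ is infinitely often at least a positive multiple of $e^{\mu t}$. This proves the claim.

Fix such a $t$. If there is no update at time $t$, then $\Gamma(t)\ge D_t$, and so $\omega(t)e^{-h(t)}\ge D_te^{-4\chi(t)}$. If there is one, then $h(t)\le4\chi(t-1)+C\xi$ by Lemma~\ref{lem:h}, and convexity gives $D_t\le C\ell(t-1)+\Gamma(t)\lesssim\omega(t)$. Either way $\log\omega-h$ gains $\mu t/2-o(t)$. The choice of $B$ gives speed $2$.

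\emph{Case (iii): $l_k=0$ for all $k\notin\cA$.} Then $\cA\ne\emptyset$ and $f(z)=Q(z_\cA-z^*)-Q(z^*)$ with $z^*\ne0$. The path $g_\cA$ is bounded, because $f(g)\le0$. By Lemma~\ref{lem:steer}(a), $z^*$ lies in the support of $x_\cA(s)$ for all $s$ beyond some $s_1$. So \eqref{eq:unbeat} forces $g_\cA(s)=z^*$ for $s\ge s_1$.

With probability bounded below, $J(y)$ drops by a fixed multiple of $\omega$ within $s_1$ steps. If $\omega/J(y)$ is bounded below, one of these steps is a success, and the expected reward tends to infinity. We may thus assume $\omega/J(y)\to0$. Since $\omega=O(S^2)$, \eqref{eq:convex} gives $\alpha/S\to0$. So $\cA$ is a proper subset, and in the limit $\alpha(t)/\alpha$ is at least the smallest rescaled amplitude outside $\cA$.

Center the coordinates in $\cA$ at $z^*$ and measure them all in the unit $\sqrt\omega$. This is the setting of Lemma~\ref{lem:recover}. For $t\ge s_1$ we have $\Gamma(t)=Q(y(t))$ and $\omega(t)\le CS(t)^2$. Also $h\le4\chi+\log(\omega/\Gamma)$ at all times. Apart from the term with $\delta$, the limit of $\Psi_\theta(t)-\Psi_\theta(0)$ is therefore at least $X(t)-C\chi(t)-C$. Lemma~\ref{lem:recover} and (R1) give the required speed.
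\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The last assertion follows from Proposition~\ref{prop:default}. For the main one, we may assume $\eps_0<|\Lambda(m_-)|$. Let $m^*$ be the largest $m\le m_+$ with $\Lambda(m)=-\eps_0$, so that $\Lambda\ge-\eps_0$ on $[m^*,m_+]$. Choose an interval $I=[m^*,m^{**}]$ on which $\Lambda<0$. The schedule crosses it between times $t_2$ and $t_3$, with $t_3-t_2\ge\beta T$ for some $\beta>0$ and all large $T$.

Take $\gamma_*$ from Proposition~\ref{prop:exploit}(b), put $\eta=\beta\gamma_*/24$, and fix $\delta$ small enough for both parts of that proposition. Let $N_0$ be large enough for three applications of Proposition~\ref{prop:avg}:
\begin{itemize}
\item to the potential of Section~\ref{sec5} on a short interval ending at $m_+$, with $\gamma'=\gamma/2$;
\item to $\Psi_0$ on $[m^*,m_+]$, with $\gamma'=-2\eta$;
\item to $\Psi_1$ on $I$, with $\gamma'=\gamma_*/2$.
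\end{itemize}
None of these choices depends on $J$. Now fix $J$ and $N\ge N_0$, and take $\rho,K$ from Proposition~\ref{prop:exploit}. Let $\sigma>0$ be small. Each statement below holds outside an event whose probability is exponentially small in $T$. We omit integer parts.

\emph{Step 1: Entering the basin.} Apply Proposition~\ref{prop:explore}, with level $\rho/2$, to the first $\sigma T$ steps. Its potential is bounded above, and it is finite initially by (H2). While $J(\bar y)>\rho/2$, the number of successes is bounded. For large $T$, Proposition~\ref{prop:avg} therefore forces $J(\bar y^{\sigma T})\le\rho/2$. From then on, by Lemma~\ref{lem:steer}(c), each particle enters $\cB$ with a fixed probability in each block of a fixed length. So all personal bests lie in $\cB$ at time $t_1=2\sigma T$.

\emph{Step 2: The potential at time $t_1$.} Let $\mathcal L=\log(1/J(\bar y^T))$, which we may assume finite. By Lemma~\ref{lem:adm}, both $\log(1/\alpha)$ and $\chi$ are at most $O(1)+C\sum_{n<t_1}\xi^*(n)\le C\sigma T\log N$ at time $t_1$. Also $\omega\ge\alpha^2$ and $h\le4\chi+2\log(\omega/\ell)$. By \eqref{eq:convex},
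\[
\overline\Psi_0(t_1)\ge-C\sigma T\log N-C\mathcal L .
\]

\emph{Step 3: Reaching the window.} After $t_1$, each particle has at most $K\mathcal L$ successes. Hence
\[
\overline\Psi_0(t_2)\ge\overline\Psi_0(t_1)-2\eta T-K^2\mathcal L .
\]
Since $\Psi_0\le C-h/2$, we have $\Psi_1=\Psi_0-h\ge3\Psi_0-C$.

\emph{Step 4: Crossing the window.} The potential $\Psi_1$ is bounded above, so
\[
C\ge\overline\Psi_1(t_3)\ge\overline\Psi_1(t_2)+\tfrac12\beta\gamma_*T-K^2\mathcal L .
\]
Combining these bounds gives
\[
(4K^2+C)\,\mathcal L\ge\big(\tfrac14\beta\gamma_*-C\sigma\log N\big)T-C.
\]
For small $\sigma$, this shows $\mathcal L\ge c'T$ with $c'>0$ independent of the initial data. Since $|\bar y^T-x^*|^2\le4J(\bar y^T)$, the theorem follows. \qed

\section{Tradeoff and Gap Analysis}\label{sec7}

\textbf{Swarm size.} The threshold $N_0$ comes from compactness arguments and is presumably very large. We make no claim for the swarms of a few dozen particles used in practice.

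\textbf{Running time.} The constant $c$ and the time at which the estimate starts to hold depend on $J$. A narrow global basin is thus paid for in iterations and not in particles. Some such cost is unavoidable for a method that only evaluates $J$.

\textbf{Confinement.} While $\Lambda>0$ the oscillations grow, so some confinement is needed. We used absorbing walls at a distance from $\cK$, whereas \cite{SE98,SE99} clamp the velocity. A clamped step can land near $x^*$ with an atom in its law, so our one-step estimates do not cover that rule. They also do not cover walls that touch $\cK$.

\section{Conclusion}
Under (A1)--(A3) and (H1)--(H2), a large fixed swarm with linearly decreasing inertia finds the global minimizer to exponential accuracy, with exact selections and with the drift--diffusion coupling intact. The noise that obstructs the variance estimates examined in \cite{HKT} is what makes $\Lambda$ positive at the start of the run, and its fluctuations near $\Lambda=0$ keep neglected coordinates from freezing. Our proof uses nothing after the near-critical window except that the best value cannot increase. It would be interesting to know what the rest of the schedule contributes, and whether $N_0$ can be made explicit or independent of the dimension.

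\begin{thebibliography}{99}
\bibitem{BRW} B. Bassimir, A. Ra\ss, R. Wanka. The convergence indicator: improved and completely characterized parameter bounds for actual convergence of particle swarm optimization. arXiv:2006.03944.
\bibitem{BQ} Y. Benoist, J.-F. Quint. Central limit theorem for linear groups. \emph{Ann. Probab.} 44, 2016.
\bibitem{BDY} P. Bianchi, R.-A. Dragomir, Y. Yesbay. A continuous-time limit for particle swarm optimization. arXiv:2610.07373.
\bibitem{BHK} G. Borghi, H. Huang, D. Kim. Long-time stability and convergence of particle swarm optimization. arXiv:2607.24696.
\bibitem{BL} P. Bougerol, J. Lacroix. \emph{Products of Random Matrices with Applications to Schr\"odinger Operators}. Birkh\"auser, 1985.
\bibitem{BG} Yu. A. Brudnyi, M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.
\bibitem{Clerc} M. Clerc. Standard particle swarm optimisation. Technical report, HAL, 2012.
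\bibitem{CK} M. Clerc, J. Kennedy. The particle swarm: explosion, stability, and convergence in a multidimensional complex space. \emph{IEEE Trans. Evol. Comput.} 6, 2002.
\bibitem{FKR} M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.} 34, 2024.
\bibitem{FK} H. Furstenberg, Y. Kifer. Random matrix products and measures on projective spaces. \emph{Israel J. Math.} 46, 1983.
\bibitem{GLP} I. Grama, \'E. Le Page, M. Peign\'e. Conditioned limit theorems for products of random matrices. \emph{Probab. Theory Related Fields} 168, 2017.
\bibitem{GP} S. Grassi, L. Pareschi. From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit. \emph{Math. Models Methods Appl. Sci.} 31, 2021.
\bibitem{HEJ} J. M. Herrmann, A. Erskine, T. Joyce. Critical parameters in particle swarm optimisation. arXiv:1511.06248.
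\bibitem{HKT} F. Hoffmann, D. Kim, R. Teegavarapu. From consensus-based optimization to particle swarm optimization: convergence guarantees under drift-diffusion coupling. arXiv:2609.17002.
\bibitem{HQR} H. Huang, J. Qiu, K. Riedl. On the global convergence of particle swarm optimization methods. \emph{Appl. Math. Optim.} 88, 2023.
\bibitem{JLY} M. Jiang, Y. P. Luo, S. Y. Yang. Stochastic convergence analysis and parameter selection of the standard particle swarm optimization algorithm. \emph{Inform. Process. Lett.} 102, 2007.
\bibitem{KE} J. Kennedy, R. Eberhart. Particle swarm optimization. \emph{Proc. IEEE Int. Conf. Neural Networks}, 1995.
\bibitem{LW} P. K. Lehre, C. Witt. Finite first hitting time versus stochastic convergence in particle swarm optimisation. arXiv:1105.5540.
\bibitem{PF} L. Pastur, A. Figotin. \emph{Spectra of Random and Almost-Periodic Operators}. Springer, 1992.
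\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.} 27, 2017.
\bibitem{Poli} R. Poli. Mean and variance of the sampling distribution of particle swarm optimizers during stagnation. \emph{IEEE Trans. Evol. Comput.} 13, 2009.
\bibitem{RSW} A. Ra\ss, M. Schmitt, R. Wanka. Explanation of stagnation at points that are not local optima in particle swarm optimization by potential analysis. arXiv:1504.08241.
\bibitem{SW} M. Schmitt, R. Wanka. Particle swarm optimization almost surely finds local optima. \emph{Theoret. Comput. Sci.} 561, 2015.
\bibitem{SE98} Y. Shi, R. Eberhart. A modified particle swarm optimizer. \emph{Proc. IEEE Int. Conf. Evolutionary Computation}, 1998.
\bibitem{SE99} Y. Shi, R. Eberhart. Empirical study of particle swarm optimization. \emph{Proc. Congress on Evolutionary Computation}, 1999.
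\end{thebibliography}

\end{document}
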